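# Interface Memory and Delay in Wireless Networking

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under continuous fading, a wireless network separates into layers coordinated by Lagrange multipliers, and queue lengths can stand in for these multipliers. This paper asks how much additional state the layer interface needs for delay to be optimal. The question is answered in heavy traffic for $n$ single-hop links with any connected conflict graph, fixed powers, independent Rayleigh fading, and unknown arrival rates whose optimal multipliers range over a fixed box. With $b$ bits besides the queue lengths, the least worst-case relative excess workload of a time-invariant scheduler is of order $n\,2^{-b/(n-1)}$. The constants depend only on second-moment bounds for rates and arrivals. Hence no finite memory gives heavy-traffic optimality on a positive fraction of the box, and every scheduler driven by current queues and channels alone loses a factor of order $n$. With finitely many fading states, MaxWeight is known to be optimal at almost every boundary point with $b=0$.**

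***Index Terms*—Delay, fading, finite memory, heavy traffic, Lagrange multipliers, wireless networking.**

## I. Introduction

A layered network needs somewhere to keep the prices through which its layers communicate. Ribeiro and Giannakis [1] showed that continuous fading closes the duality gap of wireless networking, and they placed the multipliers in layer interfaces. In online implementations these interfaces appear to be free, because multipliers updated with a constant stepsize are scaled queue lengths. This paper asks whether they are still free when delay is counted. How many bits must an interface store, beyond the queue lengths, to come within a given factor of the least possible backlog?

### A. Related Work

Queue lengths serve as prices in the MaxWeight and backpressure algorithms [2], [3], which stabilize a network without knowing its traffic. For finitely many channel states and decisions, Stolyar [4] proved that MaxWeight also minimizes workload in heavy traffic under a resource pooling condition. Steady-state versions are in [5] and [6]. The rate region of such a model is a polytope, and the steady-state optimality result of [5] covers the relative interior of each facet, hence almost every boundary point. In these models the answer to our question is therefore zero bits. For general convex rate regions, large deviations of MaxWeight are studied in [7]. Finite-horizon limitations of MaxWeight are established in [8].

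The closest converse is that of Berry and Gallager [9], extended to several users by Neely [10]. It shows that operating within $\delta$ of a strictly convex optimal cost requires backlog of order $\delta^{-1/2}$. That bound concerns one traffic vector at a time, and it is negligible beside the $\delta^{-1}$ backlog of heavy traffic. We develop a volume version of their idea and apply it to all traffic vectors at once.

Known or learned multipliers are used to reduce delay in [11] and [12], without a converse on storage. Controller memory has been studied for load balancing with limited messaging [13] and for throughput under noisy queue observations [14]. Here queues and channels are observed exactly, and the need for memory comes from the curvature that continuous fading gives to the rate region.

### B. Organization and Contributions

Section II describes the model, a single-hop network with fixed transmit powers and independent Rayleigh fading. Section III recalls the workload bound that applies to every scheduler. The two main results measure the relative excess $\eta$ over this bound as the load tends to capacity.

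**Necessity of memory.** Theorem 1 shows that a scheduler with $M$ internal states has excess at most $\eta$ on at most a fraction $M(C\eta/n)^{n-1}$ of the multiplier box. This holds for every time-invariant rule, even one that knows the fading law and the distance to capacity.

**Sufficiency of memory.** Theorem 3 gives an $M$-state scheduler with excess $O(nM^{-1/(n-1)})$ on the whole box. It knows neither the traffic, the load, nor the fading law.

The constants depend on second-moment bounds only, and not on $n$, $M$, or the conflict graph. Section VI combines the two results.

## II. Problem Formulation

Consider $n\ge2$ links with a connected conflict graph, and put $d:=n-1$. A schedule is an independent set $I$ of this graph. The rate available to link $i$ is $R_i=\log(1+\rho_ih_i)$, where $\rho_i>0$ and the gains $h_i$ are unit exponential variables, independent across links and slots. Schedule $I$ offers the service $S_i=R_i\mathbf 1\{i\in I\}$. With arrivals $A(t)$, the queues obey

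$$Q(t+1)=[Q(t)+A(t)-S(t)]^+=Q(t)+A(t)-S(t)+U(t), \tag{1}$$

where $0\le U\le S$ is unused service. We write $|\cdot|$ for Euclidean norm and for Lebesgue measure.

### A. Multipliers and Traffic

For prices $\pi\ge0$, the per-fading-state subproblem of [1] and its mean are

$$W(\pi):=\max_I\sum_{i\in I}\pi_iR_i,\qquad G(\pi):=\mathbb E\,W(\pi). \tag{2}$$

Thus $G$ is the physical layer's part of the dual function. Every achievable mean service vector $c$ satisfies $\pi\cdot c\le G(\pi)$. The next lemma, proved in Appendix A, says that the rate region is curved.

*Lemma 1:* Let $\lambda$ have positive entries. The maximizer in (2) for $\pi=\lambda$ is almost surely unique; call its service vector $S^\lambda$. The function $G$ is $C^2$ on the open orthant, and $a:=\nabla G(\lambda)=\mathbb ES^\lambda$ has positive entries. Moreover, $y^T\nabla^2G(\lambda)y>0$ unless $y$ is a multiple of $\lambda$. For some $c_\lambda>0$ and all unit vectors $\pi\ge0$,

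$$g(\pi):=G(\pi)-\pi\cdot a\ \ge\ c_\lambda\big|\pi-\lambda/|\lambda|\big|^2. \tag{3}$$

The vector $a=a(\lambda)$ is the boundary point of the rate region with optimal multiplier $\lambda$. The unknown traffic is indexed by the $d$-dimensional box

$$\mathcal L:=\{\lambda:\ \lambda_n=1,\ \ \tfrac12\le\lambda_i\le2\text{ for }i<n\}.$$

Let $H(\lambda)$ be the Hessian of $G$ in the first $d$ coordinates. It is continuous and positive definite on $\mathcal L$. In particular, null subsets of $\mathcal L$ correspond to subsets of $a(\mathcal L)$ of zero surface measure.

For each $\lambda\in\mathcal L$, fix a bounded nonnegative random vector $A^\lambda$ with independent entries and mean $a(\lambda)$. At load $1-\delta$, the arrivals are independent copies of $(1-\delta)A^\lambda$, independent of the fading. We assume that for some $\kappa\ge1$ and all $i,\lambda$,

$$\kappa^{-1}\le\operatorname{Var}A_i^\lambda\le\kappa,\qquad \mathbb ER_i^2\le\kappa. \tag{4}$$

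The variable $F:=|R|+\operatorname{ess\,sup}|A^\lambda|$ has all moments. It bounds $|A-S|$, $|U|$, and the change of $Q$ in one slot.

### B. Schedulers With Finite Memory

*Definition 1 ($M$-State Scheduler):* The scheduler has a state $J(t)\in\{1,\dots,M\}$. Its schedule is a Borel function of $Q(t)$, $J(t)$, $R(t)$, and fresh randomness. Its next state is a Borel function of these variables and $A(t)$. The two functions may depend on the network and on $\delta$, but not on $t$ or $\lambda$.

The case $M=1$ includes every rule based on current queues and channels. One example is the constant-stepsize subgradient iteration of [1], run with instantaneous subgradients and one multiplier per link, which is MaxWeight.

Let $c(q,j)$ be the mean service offered in state $(q,j)$. It does not depend on $\lambda$. Define the *loss*

$$\ell_\lambda(q,j):=G(\lambda)-\lambda\cdot c(q,j)\ge0. \tag{5}$$

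A *steady state* is an invariant law of the Markov chain $(Q,J)$. A superscript $+$ on a state variable denotes its value one slot later. We use two standard facts about a function of the state in a steady state:

- If its increment is integrable, the increment has mean zero.
- If the function is nonnegative and its conditional drift is at most $C-u(Q,J)$ with $u\ge0$, then $\mathbb Eu\le C$.

Both follow by truncating the function, using dominated convergence for the first and Fatou's lemma for the second. Throughout, $o(1)$ and "small $\delta$" refer to $\delta\to0$ with all other parameters fixed.

## III. The Pooled Workload Bound

The workload is $r:=\lambda\cdot Q$, which is within a factor of two of the total backlog. Define

$$\beta:=G(\lambda)=\lambda\cdot a,\qquad \sigma^2:=\operatorname{Var}\big(\lambda\cdot A^\lambda-W(\lambda)\big),\qquad w:=\frac{\sigma^2}{2\beta\delta}.$$

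Since $W(\lambda)$ is $\lambda_i$-Lipschitz in $R_i$, the Efron–Stein inequality and (4) give

$$n/(4\kappa)\le\sigma^2\le8\kappa n. \tag{6}$$

The following lemma is the single-server comparison of [15] and [5], with the loss term retained. We abbreviate $\ell=\ell_\lambda(Q,J)$.

*Lemma 2:* Let $Y:=W(\lambda)-\lambda\cdot S+\lambda\cdot U$. For any scheduler and any steady states with $\mathbb Er<\infty$,

$$\mathbb E\ell\le\mathbb EY=\beta\delta,\qquad \beta\delta\,\mathbb Er\ge\sigma^2/2+\mathbb E[r\ell]-o(1), \tag{7}$$

$$\limsup_{\delta\to0}\mathbb P(r\le xw)\le1-e^{-x}\qquad(x>0). \tag{8}$$

*Proof:* We have $r^+-r=\lambda\cdot A-W(\lambda)+Y$, where $0\le Y\le W(\lambda)$ and $\mathbb E[Y\mid Q,J]\ge\ell$. Stationarity of $r$ gives $\mathbb EY=\beta\delta$. Uniform integrability then gives $\mathbb EY^2\to0$, so $\mathbb E(r^+-r)^2\to\sigma^2$. Stationarity of $r^2$ gives

$$\beta\delta\,\mathbb Er=\mathbb E[rY]+\tfrac12\mathbb E(r^+-r)^2,$$

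which proves (7).

Next, $r^+\ge\max\{0,r+\lambda\cdot A-W(\lambda)\}$. By iteration, $r$ stochastically dominates the supremum of the random walk with steps $\lambda\cdot A-W(\lambda)$. Scale space by $\delta$ and time by $\delta^2$. By Donsker's theorem, the walk converges on bounded intervals to a Brownian motion with variance $\sigma^2$ and drift $-\beta$. The supremum of this motion is exponential with mean $\sigma^2/(2\beta)$, and (8) follows. ∎

Thus $\mathbb Er\ge(1-o(1))w$ for every scheduler. Theorem 3 below shows that this bound can be approached, so $w$ is the correct benchmark.

*Definition 2 (Efficiency):* A scheduler is *$\eta$-efficient at $\lambda$* if, for every sufficiently small $\delta$, it has a steady state with $\mathbb Er\le(1+\eta)w$.

## IV. Necessity of Interface Memory

A scheduler that is efficient at many traffic vectors must infer from its state which one it faces. The following theorem limits how many it can tell apart.

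*Theorem 1:* There is a constant $C_\kappa\ge1$, depending only on $\kappa$, with the following property. For every network of Section II, every $M$-state scheduler, and every $\eta>0$, the set of $\lambda\in\mathcal L$ at which the scheduler is $\eta$-efficient has outer measure at most

$$M\left(\frac{C_\kappa\,\eta}{n}\right)^{n-1}|\mathcal L|. \tag{9}$$

Definition 2 asks for only one good steady state. The bound therefore applies even if someone who knows $\lambda$ initializes the memory.

The intuition for fixed $n$ and small $\eta$ is as follows. Efficiency allows a loss of order $\eta\delta$, so prices must be accurate to $\sqrt{\eta\delta}$. Corrections this gentle cannot confine the queues to a tube narrower than $1/\sqrt{\eta\delta}$. There are about $(\eta\delta)^{-d/2}$ distinguishable prices, and each needs its own tube, of cross section $(\eta\delta)^{-d/2}$. The available cross section is about $M\delta^{-d}$.

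To make this rigorous, we use a convex test function with prescribed Hessian determinant, as in the Alexandrov–Krylov estimates for diffusions [16]. It is supplied by the following known result.

*Theorem 2 (Brenier [17], McCann [18]):* Let $E\subset\mathbb R^n$ be a bounded Borel set with $|E|>0$, and let $\mathcal K$ be a convex body. There is a convex function $\Phi:\mathbb R^n\to\mathbb R$ whose subgradients all lie in $\mathcal K$ and whose almost-everywhere Hessian has determinant $|\mathcal K|/|E|$ almost everywhere on $E$.

If $|E|\le|\mathcal K|$, the arithmetic–geometric mean inequality shows that the Laplacian of $\Phi$, as a measure, is at least $n\mathbf 1_E$.

*Proof (of Theorem 1):* Assume $\eta\le n$, since otherwise (9) is trivial. Put

$$\bar\eta:=\min(1,\eta),\qquad\gamma:=\frac n{20\kappa},\qquad\epsilon:=\delta\,G(1,\dots,1).$$

Monotonicity and homogeneity of $G$ give $\epsilon/2\le\beta\delta\le2\epsilon$. By (6), $w\le8\kappa n/\epsilon$. Consider the states with moderate backlog and small loss,

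$$\mathcal E_\lambda:=\Big\{(q,j):\ q\ge0,\ \ \sum_iq_i\le\frac{128\kappa n(1+\eta)}\epsilon,\ \ \ell_\lambda(q,j)\le1040\,\epsilon\bar\eta\Big\}.$$

Let $|\mathcal E_\lambda|$ be the sum of the volumes of its $M$ sections, and let $v_d$ be the volume of the unit ball in $\mathbb R^d$. The main step is a lower bound on this volume.

*Lemma 3:* If the scheduler is $\eta$-efficient at $\lambda$, then for all small $\delta$,

$$|\mathcal E_\lambda|\sqrt{\det H(\lambda)}\ \ge\ \frac{\gamma}{6\epsilon}\,v_d\left(\frac{\gamma}{\sqrt{130\,\epsilon\bar\eta}}\right)^{d}. \tag{10}$$

We first finish the proof of the theorem. Fix a state $(q,j)$, let $\ell_0:=1040\epsilon\bar\eta$, and consider

$$T:=\{\lambda\in\mathcal L:\ell_\lambda(q,j)\le\ell_0\}.$$

The function $\lambda\mapsto\ell_\lambda(q,j)$ is nonnegative and has Hessian $H$. Take $\lambda,\lambda'\in T$, and regard $y=\lambda'-\lambda$ as a vector in $\mathbb R^d$. The second difference about their midpoint gives $\tfrac14y^TH(\lambda'')y\le2\ell_0$ for some $\lambda''$ between them.

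The matrix $H$ is uniformly continuous and uniformly positive definite on $\mathcal L$. For small $\delta$, uniformly in the state, it follows that $y^TH(\lambda)y\le9\ell_0$ and $\det H(\lambda')\le4\det H(\lambda)$. Hence

$$\int_T\sqrt{\det H}\,d\lambda\le2v_d(3\sqrt{\ell_0})^d.$$

Integrate this over states, using $n!\ge(n/e)^n$ for the volume of the simplex:

$$\int_{\mathcal L}|\mathcal E_\lambda|\sqrt{\det H}\,d\lambda\le M\left(\frac{128e\kappa(1+\eta)}{\epsilon}\right)^n2v_d\big(3\sqrt{1040\,\epsilon\bar\eta}\big)^d. \tag{11}$$

Divide (11) by the right side of (10). The powers of $\epsilon$ cancel, so the set of $\lambda$ satisfying (10) at a given small $\delta$ has measure at most

$$12M\left(\frac{2560e\kappa^2(1+\eta)}{n}\right)^n(1104\,\bar\eta)^d.$$

This is at most $M(C_\kappa\eta/n)^d$, because $(1+\eta)\bar\eta\le2\eta$, $(1+\eta)/n\le2$, and $n\le2d$. By Lemma 3, each $\lambda$ at which the scheduler is $\eta$-efficient satisfies (10) at $\delta=1/k$ for all large $k$. Fatou's lemma and $|\mathcal L|\ge1$ now give (9). ∎

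To prove Lemma 3, we must exclude the storage of information in the fine digits of $Q$. The next lemma, proved in Appendix B, shows that fading erases those digits.

*Lemma 4:* For any scheduler, any steady states with $\mathbb Er<\infty$, and any fixed $L$,

$$\sup_{|z|\le L}\ \sup_{E\text{ Borel}}|\mathbb P(Q+z\in E)-\mathbb P(Q\in E)|\to0\quad\text{as }\delta\to0.$$

*Proof (of Lemma 3):* Take steady states with $\mathbb Er\le(1+\eta)w$. By (7), $\mathbb E[r\ell]\le\eta\sigma^2/2+o(1)$ and $\mathbb E\ell\le\beta\delta$. Thus, for small $\delta$,

$$\mathbb E[\ell;\ r>w/64]\le\bar\ell:=65\beta\delta\bar\eta. \tag{12}$$

Define

$$E:=\{q\ge0:\ w/8\le\lambda\cdot q\le8(1+\eta)w,\ \ \ell_\lambda(q,j)\le8\bar\ell\text{ for some }j\}.$$

By (8), (12), and Markov's inequality, $\mathbb P(Q\in E)\ge5/8$ for small $\delta$. Lemma 4 then implies $|E|>0$. Also $|E|\le|\mathcal E_\lambda|$.

Put $t_0:=\gamma/(3\beta\delta)$ and $s:=\gamma/\bar\ell$. Consider the cylinder

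$$\mathcal K:=\{t\lambda+(y,0):\ t_0\le t\le2t_0,\ \ y\in\mathbb R^d,\ \ y^TH(\lambda)y\le\gamma s\}.$$

Since $\lambda_n=1$,

$$|\mathcal K|\sqrt{\det H(\lambda)}=t_0v_d\big(\gamma/\sqrt{\bar\ell}\big)^d,$$

which is at least the right side of (10). It suffices to rule out $|E|\le|\mathcal K|$ for small $\delta$. Suppose that this inequality holds.

*The test function.* Take $\Phi$ from Theorem 2, with $\Phi(0)=0$. Both $t_0$ and $s$ have order $\delta^{-1}$, whereas $|y|=O(\delta^{-1/2})$ in $\mathcal K$. For small $\delta$, every $\pi\in\mathcal K$ therefore satisfies

$$\tfrac12t_0\lambda\le\pi\le3t_0\lambda\quad\text{componentwise}. \tag{13}$$

Consequently, $\tfrac12t_0\lambda\cdot q\le\Phi(q)\le3t_0\lambda\cdot q$ for $q\ge0$. Set

$$\Psi:=\max\{0,\ \Phi-t_0w/20\}.$$

This function is convex and nondecreasing in each coordinate. It is positive on $E$, so its Hessian measure $\nabla^2\Psi$ has trace at least $n\mathbf 1_E$.

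Write $B(q,L)$ for the ball with center $q$ and radius $L$. Independently of $\delta$, choose $K$ with $\mathbb P(F\le K)\ge0.9$, and then $L>K$ with $|B(0,L-K)|\ge0.9|B(0,L+1)|$. Take a smooth $\chi$ with $\mathbf 1_{B(0,L)}\le\chi\le\mathbf 1_{B(0,L+1)}$, and let $\tilde\Psi:=\Psi*\chi/\int\chi$.

Then $\nabla\tilde\Psi(q)=\theta\pi$ for some $\theta\in[0,1]$ and $\pi\in\mathcal K$. Since $3/64<1/20$ and $w\to\infty$, for small $\delta$ we have $\theta=0$ whenever $q\ge0$ and $\lambda\cdot q\le w/64$.

Define the positive semidefinite matrix

$$D(q):=\frac{\nabla^2\Psi\big(B(q,L-K)\big)}{|B(0,L+1)|}.$$

For $|z|\le K$ we have $\nabla^2\tilde\Psi(q+z)\succeq D(q)$. Together with convexity, this gives, for all $z$,

$$\tilde\Psi(q+z)-\tilde\Psi(q)\ge\nabla\tilde\Psi(q)\cdot z+\tfrac12z^TD(q)z\,\mathbf 1\{|z|\le K\}.$$

Take $z=A-S$. Monotonicity gives $\tilde\Psi(Q^+)\ge\tilde\Psi(Q+z)$, so stationarity yields

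$$\tfrac12\mathbb E[z^TD(Q)z;\ F\le K]\le\mathbb E\big[\nabla\tilde\Psi(Q)\cdot(c(Q,J)-a+\delta a)\big]. \tag{14}$$

*The left side of (14).* Arrivals are independent of $(Q,R,S)$ and have covariance at least $(1-\delta)^2/\kappa$ times the identity. Also $F$ is independent of $Q$. If $\zeta$ is an independent uniform point of $B(0,L-K)$, Lemma 4 gives

$$\mathbb E\operatorname{tr}D(Q)\ge0.9\,n\,\mathbb P(Q+\zeta\in E)\ge0.9\,n\,(5/8-o(1)).$$

The left side is therefore at least $(\tfrac12\cdot0.81\cdot\tfrac58-o(1))\,n/\kappa$. This exceeds $4\gamma$ for small $\delta$.

*The right side of (14).* Let $\pi=t\lambda+\hat y\in\mathcal K$, where $\hat y=(y,0)$. We have $\lambda\cdot(c-a)=-\ell$, and $s\lambda+\hat y\ge0$ for small $\delta$. Hence

$$\pi\cdot(c-a)\le(s\lambda+\hat y)\cdot(c-a)+s\ell\le g(s\lambda+\hat y)+s\ell.$$

By Taylor's theorem, uniformly on $\mathcal K$,

$$g(s\lambda+\hat y)=s\,g(\lambda+\hat y/s)=(\tfrac12+o(1))\,y^TH(\lambda)y/s\le\gamma.$$

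By (12), $\mathbb E[\theta s\ell]\le\gamma$. By (13), $\delta\pi\cdot a\le3t_0\beta\delta=\gamma$. The right side of (14) is thus at most $3\gamma$, a contradiction. ∎

## V. Sufficiency of Interface Memory

Theorem 1 suggests keeping the leading digits of the multipliers in the interface and reading the remaining digits from the queues. We do this with the power-law weights of [4] and with rare random changes of state, a device familiar from finite-memory testing [19].

Let $m:=\lfloor M^{1/d}\rfloor$ and $\alpha:=(\log2)/m<1$. List in cyclic order the $m^d$ vectors $\omega^j$ for which $\omega^j_n=1$ and each other $\log\omega^j_i$ is the midpoint of one of $m$ equal subintervals of $[-\log2,\log2]$. Put $X_i:=1+Q_i$, and measure queue imbalance by

$$\psi(x):=\max\Big\{0,\ e^{-2}-\frac{\min_ix_i}{\max_ix_i}\Big\}.$$

In state $j$, the scheduler does the following.

1. It solves the per-fading-state problem (2) with prices $\pi_i=\omega^j_iX_i^\alpha$.
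2. It moves to state $j+1$ with probability $|X|^{-3/2}\psi(X)^2$, using an independent coin and the current value of $X$.

*Theorem 3:* For every $\lambda\in\mathcal L$ and $\delta\in(0,1)$, this scheduler has a steady state. For any choice of steady states,

$$\limsup_{\delta\to0}\frac{\mathbb Er}{w}\le1+328\,\kappa^2\,nM^{-1/(n-1)}. \tag{15}$$

*Proof:* Fix $\lambda$. In this proof, $c$ and $C$ denote positive constants that may depend on the network, $\lambda$, and $M$, but not on $\delta$.

Let $u_j$ be the unit vector with entries proportional to $(\lambda_i/\omega_i^j)^{1/\alpha}$. Let $N_j(x)$ be the multiple of $(\sum_i\omega_i^jx_i^{1+\alpha})^{1/(1+\alpha)}$ for which $\nabla N_j(u_j)=\lambda$. The prices in state $j$ are proportional to $\nabla N_j(X)$. Define

$$V_j:=N_j^2/2,\qquad\Gamma_j(x):=g(\nabla N_j(x)).$$

Since $1/\alpha>1$, the direction of $x$ is a Lipschitz function of the direction of $\nabla N_j(x)$. Thus (3) gives

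$$\Gamma_j(x)\ge c\,\big|x/|x|-u_j\big|^2. \tag{16}$$

Call $j$ *matched* if $\psi(u_j)=0$. For such $j$, (16) implies $\psi^2\le C\Gamma_j$. Some state $j^*$ satisfies $|\log(\lambda_i/\omega_i^{j^*})|\le\alpha$ for all $i$, and that state is matched.

*Drift within one state.* Given $X=x$ and $J=j$,

$$\mathbb EV_j(X^+)-V_j(x)=-N_j(x)\Gamma_j(x)-\delta\,a\cdot\nabla V_j(x)+e_j(x), \tag{17}$$

where $e_j(x):=\mathbb E[V_j(X^+)-V_j(x)-\nabla V_j(x)\cdot(A-S)]$.

The $i$th entry of $\nabla V_j$ is a constant times $N_j^{1-\alpha}x_i^\alpha$. Hence, within the orthant,

$$|\nabla V_j(x+z)-\nabla V_j(x)|\le C(|x|+|z|)^{1-\alpha}|z|^\alpha.$$

Moreover, $U_i>0$ forces $x_i\le1+F$, so $\mathbb E[\nabla V_j(x)\cdot U]\le C|x|^{1-\alpha}$. Together these bounds give $|e_j(x)|\le C|x|^{1-\alpha}$.

On a narrow cone around $u_j$, the Hessian of $V_j$ is bounded, continuous, and homogeneous of degree zero. In that cone, $U=0$ unless $F>c|x|$, and this event contributes at most $C\,\mathbb E[F^2;F>c|x|]$ to $e_j$. Also $S\to S^\lambda$ almost surely as $x/|x|\to u_j$. Taylor's theorem shows that $e_j$ is bounded on the cone and that

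$$e_j(x)\to\tau_j:=\tfrac12\operatorname{tr}\big(\nabla^2V_j(u_j)\Sigma\big)\quad\text{as }|x|\to\infty,\ \frac x{|x|}\to u_j,\ \delta\to0, \tag{18}$$

where $\Sigma:=\operatorname{Cov}(A^\lambda-S^\lambda)$. Outside the cone, $\Gamma_j\ge c$. Therefore $e_j-\tfrac12N_j\Gamma_j\le C$ everywhere, and (17) is at most $C-c|x|(\Gamma_j(x)+\delta)$.

*Stability.* Since $|x|/(1+F)\le|X^+|\le|x|+F$, every $k$ satisfies

$$c|x|^2\le\mathbb EV_k(X^+)\le C|x|^2. \tag{19}$$

Choose $\Theta\ge2$ with $V_{j+1}\le\Theta V_j/2$ for all $j$. Let $k(j)$ be the number of cyclic steps from $j$ to $j^*$, and consider the function $\Theta^{k(j)}V_j(x)$.

For $j\ne j^*$, a change of state at least halves this function. By (19), such changes contribute at most $-c|x|^{1/2}\psi^2$ to its drift. For $j=j^*$, they contribute at most $C|x|^{1/2}\psi^2\le C|x|^{1/2}\Gamma_{j^*}$, which the negative term $-c|x|\Gamma_{j^*}$ absorbs up to a constant. In every state, the drift is thus at most

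$$C-c\big(|x|\Gamma_j(x)+\delta|x|+|x|^{1/2}\psi(x)^2\big).$$

The chain is Feller, because the prices are positive and continuous and ties have probability zero. The drift bound makes its time-averaged laws tight, so a steady state exists. Every steady state satisfies

$$\mathbb E\big[|X|\Gamma_J(X)+\delta|X|+|X|^{1/2}\psi(X)^2\big]\le C. \tag{20}$$

*Unmatched states disappear.* By (8), $|X|\to\infty$ in probability. Then (16) and (20) give $X/|X|-u_J\to0$ and $\psi(X)\to0$ in probability. Hence $\mathbb P(J=j)\to0$ for every unmatched $j$.

Put $f_j:=\mathbb E[|X|^{1/2}\psi(X)^2;J=j]$. The increment of $V_j(X)\mathbf 1\{J=j\}$ is integrable by (20). Setting its mean to zero and using (17) and (19) gives

$$\delta\,\mathbb E[a\cdot\nabla V_j(X);J=j]+cf_j\le\mathbb E[(e_j-N_j\Gamma_j)(X);J=j]+Cf_{j-1}.$$

If there is only one state, the terms $f$ can be omitted. The integrand on the right is bounded above, so by (18) its expectation is at most $\tau_j\mathbb P(J=j)+o(1)$.

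The functions $a\cdot\nabla V_j(x)$ and $\beta\lambda\cdot x$ are continuous, homogeneous of degree one, and equal at $u_j$. By (16), for every $\xi>0$ they differ by at most $\xi|x|+C_\xi|x|\Gamma_j(x)$. Using (20) and $r\le\lambda\cdot X$, we obtain

$$\beta\delta\,\mathbb E[r;J=j]+cf_j\le\tau_j\mathbb P(J=j)+Cf_{j-1}+o(1). \tag{21}$$

For matched $j$, the Cauchy–Schwarz inequality gives $f_j^2\le C\,\mathbb E[|X|\Gamma_J(X)]\,\mathbb E\psi(X)^2\to0$. For unmatched $j$, (21) gives $cf_j\le Cf_{j-1}+o(1)$. Induction around the cycle, starting at $j^*$, shows that every $f_j\to0$. Summing (21) yields

$$\limsup_{\delta\to0}\beta\delta\,\mathbb Er\le\max_{j\text{ matched}}\tau_j. \tag{22}$$

*The constant.* Direct differentiation gives

$$\nabla^2V_j(u_j)=(1-\alpha)\lambda\lambda^T+\alpha\operatorname{diag}\left(\frac{\lambda_i\,(\lambda\cdot u_j)}{(u_j)_i}\right).$$

For matched $j$, we have $(\lambda\cdot u_j)/(u_j)_i\le2e^2n$. Also $\lambda^T\Sigma\lambda=\sigma^2$ and $\Sigma_{ii}\le2\kappa$. Hence $\tau_j\le\sigma^2/2+4e^2\alpha\kappa n^2$.

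Divide (22) by $\sigma^2/2$ and use (6). The excess is at most $32e^2\kappa^2\alpha n$. Since $\alpha\le2(\log2)M^{-1/d}$ and $64e^2\log2<328$, (15) follows. ∎

## VI. The Memory–Delay Tradeoff

Theorems 1 and 3 match in both the size of the memory and the size of the network.

*Theorem 4:* In the model of Section II, let $\eta^*(b)$ be the infimum of those $\eta$ for which some scheduler with $2^b$ states is $\eta$-efficient at every $\lambda\in\mathcal L$. For all $n\ge2$ and all integers $b\ge0$,

$$C_\kappa^{-1}\,n\,2^{-b/(n-1)}\ \le\ \eta^*(b)\ \le\ 328\,\kappa^2\,n\,2^{-b/(n-1)}.$$

*Proof:* Efficiency on all of $\mathcal L$ requires $2^b(C_\kappa\eta/n)^{n-1}\ge1$, by (9). The upper bound is (15). ∎

Three consequences follow.

*No finite memory is optimal.* Let $\eta\to0$ in (9). For any fixed $M$, the multipliers in $\mathcal L$ at which a scheduler achieves $\mathbb Er=(1+o(1))w$ form a null set.

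*Queues alone lose a factor of order $n$.* Take $M=1$ and $\eta=n/(2C_\kappa)$. Outside a fraction $2^{-(n-1)}$ of the box, there are arbitrarily small $\delta$ at which every steady state has mean total backlog above $(1+\eta)w/2$. With enough states, the scheduler of Section V has mean total backlog at most $4w$. By Little's law, the mean delays then differ by a factor of at least $n/(16C_\kappa)$. No redesign of the queue weights removes this loss.

*The required memory does not grow with the load.* For $0<\eta\le1$, the least number of bits that achieves excess $\eta$ throughout the box is

$$(n-1)\big[\log_2(n/\eta)+O_\kappa(1)\big].$$

About $\log_2n$ bits per link are thus necessary and sufficient for a workload within a factor of two of the optimum.

## VII. Concluding Remarks

Continuous fading makes layering optimal for ergodic rates, but it also creates a continuum of optimal multipliers. A queue vector of nearly optimal size has too little room to represent them all. Minimal delay therefore requires an interface with its own state, and Theorem 4 determines how much, up to a constant number of bits per link.

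The results concern single-hop traffic, fixed powers, and fading that is independent across links and slots. They take $\delta\to0$ with $n$ and $M$ fixed, and they do not bound the time needed to reach a steady state. The exact constant in Theorem 4 and its extension to multihop routing remain open.

## Appendix A: Proof of Lemma 1

The density of $R_i$ is

$$p_i(x)=\rho_i^{-1}e^x\exp\big(-(e^x-1)/\rho_i\big),\qquad x>0.$$

Distinct schedules tie with probability zero, so dominated convergence gives $\nabla G(\lambda)=\mathbb ES^\lambda$. Each link is scheduled when its rate is large enough relative to the others, so $a_i>0$.

The variables $Z_i=\lambda_iR_i$ have densities $\lambda_i^{-1}p_i(z/\lambda_i)$. The derivatives of these densities in $\lambda_i$ decay faster than any power of $z$, locally uniformly in $\lambda_i>0$. Differentiating under the integral shows that $G$ is $C^2$.

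Suppose $y$ is not a multiple of $\lambda$, and put $\nu_l=y_l/\lambda_l$. By connectivity, some conflicting links $i,k$ have $\Delta:=\nu_i-\nu_k>0$. Let $I_i$ and $I_k$ be the best schedules at prices $\lambda$ that contain $i$ and $k$, respectively. Neither set depends on $Z_i$ or $Z_k$.

Fix a small $\xi>0$. For small $t>0$, consider the event that

- $Z_l\le\xi$ for all $l\ne i,k$;
- $Z_k\in[1,2]$;
- the weight of $I_k$ exceeds that of $I_i$ by an amount in $(0,t\Delta/4)$.

Given the other variables, the last condition confines $Z_i$ to an interval of length $t\Delta/4$ inside $[1/2,3]$. The event therefore has probability at least a constant times $t$.

On this event, $I_k$ is optimal at $\lambda$, and $|Z_i-Z_k|\le n\xi+t\Delta/4$. At prices $\lambda+ty$, the weight of $I_i$ exceeds that of $I_k$ by at least

$$-t\Delta/4+t\big[\Delta-\|\nu\|_\infty(|Z_i-Z_k|+2n\xi)\big]\ge t\Delta/4,$$

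provided $\xi$ and $t$ are small enough. Now

$$g(\lambda+ty)=\mathbb E\big[W(\lambda+ty)-(\lambda+ty)\cdot S^\lambda\big]$$

has a nonnegative integrand. It is therefore at least a positive constant times $t^2$, which proves the Hessian claim.

Finally, $g$ is nonnegative, convex, and homogeneous. Its zero set is a convex cone, and by the Hessian claim this cone is the ray through $\lambda$. Taylor's theorem near the ray and compactness away from it give (3). ∎

## Appendix B: Proof of Lemma 4

The gap between the best and second-best schedule weights at $\lambda$ is almost surely positive, and its law does not depend on $\delta$. When $S\ne S^\lambda$, the variable $Y$ is at least this gap. Since $\mathbb EY=\beta\delta$, it follows that $\mathbb P(S\ne S^\lambda)\to0$.

If $0<U_i\le x$, then $R_i$ lies in an interval of length $x$ determined by $(Q,A)$, which is independent of $R_i$. Also $U_i\le2Y$. Hence

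$$\mathbb P(U_i>0)\le x\|p_i\|_\infty+2\beta\delta/x,$$

and $\mathbb P(U\ne0)\to0$. For each fixed $T$, the stationary chain therefore satisfies

$$Q(T)=Q(0)+\sum_{t<T}A(t)-\sum_{t<T}S^\lambda(t) \tag{23}$$

with probability tending to one. The last sum is independent of the preceding terms, and its law does not depend on $\delta$. It remains to show that shifts of size at most $L$ change this law by a vanishing amount in total variation as $T\to\infty$.

There are fixed schedules $I_1,\dots,I_n$, with $i\in I_i$, that are the optimal ones in $n$ consecutive slots with positive probability. On this event, the sum of the service vectors is a surjective linear function of the rates, which have a joint density. The $n$-slot sum thus has a nonzero absolutely continuous part.

The convolution square of this part dominates a nonzero continuous function. Hence the law of the $2n$-slot sum dominates $p$ times the uniform law on some cube, for some $p>0$. The sum over $2nk$ slots then consists of a $\mathrm{Binomial}(k,p)$ number of independent uniform vectors on that cube, plus a conditionally independent remainder.

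A sum of $N$ such uniform vectors has independent coordinates with unimodal densities of height $O(N^{-1/2})$. Shifting it by $|z|\le L$ changes its law by $O(L/\sqrt N)$ in total variation. Take $T=2nk$ in (23), let $\delta\to0$, and then let $k\to\infty$. ∎
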